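\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\C}{\mathcal{C}_1}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Wa}{\mathcal{W}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Op}{\operatorname{Op}}
\newcommand{\eps}{\varepsilon}

\title{A Weyl law for the $L^1$ control cost of\\ generic chaotic bilinear quantum systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the equation $\ii\partial_t\psi=(-\Delta+V+u(t)W)\psi$ on a closed manifold whose geodesic flow has a dense orbit, for instance a manifold of negative curvature. For generic smooth $V>0$ and $W$, we find the high energy asymptotics of the least $L^1$ norm of a control that steers one eigenstate to another, with arbitrary precision and in unrestricted time. Between energies $\lambda_j\le\lambda_k$, this cost is
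\[
\frac{\sqrt{\lambda_k}-\sqrt{\lambda_j}}{\max|\nabla W|}+o(\sqrt{\lambda_k}),
\]
with no exceptional eigenstates. More generally, the cost between superpositions is governed by the $\infty$-Wasserstein distance between the two distributions of the square root of the energy.
\end{abstract}

\section{INTRODUCTION}

\subsection{Physical context}

Let $\Omega$ be a closed connected Riemannian manifold of dimension $d$. A quantum particle on $\Omega$, in a potential $V$ and driven by a field of profile $W$ and real amplitude $u(t)$, obeys
\begin{equation}\label{eq:main}
\ii\,\partial_t\psi=-\Delta\psi+V\psi+u(t)W\psi .
\end{equation}
The field exerts the force $-u\nabla W$. Set
\[
\Gamma=\max_\Omega|\nabla W| .
\]
A fast classical particle of energy $E$ has momentum close to $\sqrt E$, and the field can add at most $\Gamma\|u\|_{L^1}$ to it. To gain that much, the particle has to sit where the force is largest and to move in its direction.

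An eigenstate of a chaotic system is very far from such a particle. It is typically spread over its whole energy shell. To reach it, one must select a single level among about $E^{(d-1)/2}$ per unit of momentum, and empty all the others. We show that, to leading order, these requirements cost nothing.

\subsection{The cost of a transition}

\citet{BCC} asked which norm of the control reflects the change in the energy of the system. They introduced the least $L^r$ norm $\mathcal C_r(\phi_j,\phi_k)$ needed to pass, with arbitrary precision, between two eigenstates. For generic systems they proved that $\mathcal C_r$ vanishes if $r>1$ and that $\C$ is a distance, and they found $\C(\phi_1,\phi_2)=\pi$ for a planar molecule. This singles out the $L^1$ norm, but leaves open the relation between $\C$ and the energy.

In one direction, a priori estimates bound the energy in terms of $\|u\|_{L^1}$ \citep{weak}. Lower bounds for control resources in terms of commutators are also studied by \citet{WB}. In the other direction, the estimates of \citet{BCCS} add up two-level transitions, each of cost of order $1/|\langle\phi_j,W\phi_k\rangle|$. They require lower bounds on individual matrix elements, which are not available on a general manifold. Recent works address the control \emph{time}, for large finite dimensional systems \citep{CM} and for several controls on a closed manifold \citep{BDP}. To our knowledge, no asymptotic formula for $\C$ was known for an approximately controllable equation of the form \eqref{eq:main}.

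We give such a formula when the geodesic flow has a dense orbit and $V,W$ are generic. It implies that
\[
\lambda_k\sim\Gamma^2\,\C(\phi_1,\phi_k)^2\qquad(k\to\infty).
\]
For these systems, the energy of a high level is therefore asymptotic to $\Gamma^2\|u\|_{L^1}^2$ for the cheapest controls that prepare it from the ground state.

\subsection{Content of the paper}

Section~\ref{sec:frame} states the main result, Theorem~\ref{thm:main}, and sets up the control theoretic tools. The theorem is proved in Section~\ref{sec:proof}. The lower bound is an energy estimate. The upper bound rests on two facts. First, levels of nearly equal momentum $\mu$ are connected at cost $o(\mu)$, because an obstruction would produce a first integral of the geodesic flow. Second, a suitable train of wave packets can be accelerated at the classical rate while leaving exactly no population behind. Section~\ref{sec:ex} checks that the assumptions are generic and treats negative curvature.

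\section{FRAMEWORK AND MAIN RESULT}\label{sec:frame}

\subsection{Framework}

The metric and the real functions $V>0$ and $W$ are smooth. On $\Hs=L^2(\Omega,\mathbf C)$ we set $H=-\Delta+V$, $A=-\ii H$ and $B=-\ii W$. Inner products are linear in the second variable. Let $(\phi_k)_{k\ge1}$ be an orthonormal basis of real eigenfunctions of $H$, with non-decreasing eigenvalues $\lambda_k$. We write
\[
\mu_k=\sqrt{\lambda_k},\qquad \psi_k=\langle\phi_k,\psi\rangle,\qquad w_{jk}=\langle\phi_j,W\phi_k\rangle\in\R .
\]
The word \emph{diagonal} refers to this basis. The propagator of \eqref{eq:main} for a control $u\in L^1(0,T_u)$, taken at time $T_u$, is $\Upsilon^u$. For $z$ in the unit cotangent bundle $S^*\Omega$, the geodesic issued from $z$ is $\gamma_z$.

\begin{assumption}\label{ass}
\
\begin{enumerate}
\item[(i)] The eigenvalues $\lambda_k$ are linearly independent over $\mathbf Q$.
\item[(ii)] Every Lipschitz function on $S^*\Omega$ that is invariant under the geodesic flow and under $(x,\xi)\mapsto(x,-\xi)$ is constant.
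\item[(iii)] For some times $t_1,\dots,t_N$, the map $z\mapsto(W(\gamma_z(t_i)))_{i\le N}$ is an embedding of $S^*\Omega$ in $\R^N$.
\end{enumerate}
\end{assumption}

Condition (ii) holds if the geodesic flow has a dense orbit, and also on the circle. Conditions (i) and (iii) hold for generic $V$ and $W$ on every $\Omega$ (Proposition~\ref{prop:gen}). Assumption~\ref{ass} is in force until the end of Section~\ref{sec:proof}.

\subsection{The optimal control problem}

For $\psi,\psi'\in\Hs$ of equal norm, let
\[
\C(\psi,\psi')=\sup_{\eps>0}\ \inf\big\{\|u\|_{L^1(0,T_u)}:\ \|\Upsilon^u\psi-\psi'\|<\eps\big\},
\]
the duration $T_u$ being free. The \emph{momentum distribution} of a unit vector is
\[
\nu_\psi=\sum_k|\psi_k|^2\delta_{\mu_k}.
\]
For probability measures on $\R$ with quantile functions $Q$ and $Q'$, the Wasserstein distance of order $q\in[1,\infty]$ is $\Wa_q=\|Q-Q'\|_{L^q(0,1)}$. One has $\Wa_\infty\le\eta$ if and only if some coupling of the two measures moves no mass farther than $\eta$. Let $\Hs_E$ be the span of the $\phi_k$ with $\lambda_k\le E$.

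\begin{thm}\label{thm:main}
Let Assumption~\ref{ass} hold. For every $\delta>0$ and $q\in[1,\infty)$ there is $E_0$ such that, for all $E\ge E_0$ and all unit vectors $\psi,\psi'\in\Hs_E$,
\[
\Wa_q(\nu_\psi,\nu_{\psi'})-\delta\sqrt E\ \le\ \Gamma\,\C(\psi,\psi')\ \le\ \Wa_\infty(\nu_\psi,\nu_{\psi'})+\delta\sqrt E .
\]
\end{thm}

Since $q$ is arbitrary, the two bounds match in the limit. If $E\to\infty$ and the two distributions, rescaled by $E^{-1/2}$, converge in $\Wa_\infty$ to $\nu$ and $\nu'$, then $\Gamma\,\C(\psi,\psi')/\sqrt E\to\Wa_\infty(\nu,\nu')$. For eigenstates all the $\Wa_q$ coincide.

\begin{cor}\label{cor:eig}
Let Assumption~\ref{ass} hold. As $k\to\infty$, uniformly in $j\le k$,
\begin{equation}\label{eq:weyl}
\C(\phi_j,\phi_k)=\frac{\mu_k-\mu_j}{\Gamma}+o(\mu_k).
\end{equation}
Moreover, for every $\delta>0$, $\langle\phi_k,\Upsilon^u\phi_j\rangle\to0$ as $k\to\infty$, uniformly over all $j$ and $u$ with $\Gamma\|u\|_{L^1}\le\mu_k-\mu_j-\delta\mu_k$.
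\end{cor}

Thus the best transition probability jumps from $o(1)$ to $1$ at the threshold \eqref{eq:weyl}.

\subsection{Pulse sequences}

We use the convexification method of \citet{AC} and \citet{CMSB} in the following form. A \emph{pulse sequence} is a product
\[
U=D_ne^{s_nB}\cdots D_1e^{s_1B}D_0,
\]
with $s_i\in\R$ and $D_i$ diagonal and unitary. Its \emph{area} is $\sum_i|s_i|$.

\begin{lem}\label{lem:pulse}
In the definition of $\C$, propagators and $L^1$ norms may be replaced by pulse sequences and areas.
\end{lem}

\begin{proof}
By (i) and Kronecker's theorem, every diagonal unitary is a strong limit of free propagators $e^{tA}$, $t\ge0$. Also $e^{sB}$ is the strong limit, as $t\downarrow0$, of $e^{tA+sB}$, which is the propagator of a control of norm $|s|$. Conversely, $u\mapsto\Upsilon^u$ is continuous on $L^1$, so it suffices to consider piecewise constant controls. Their propagators are strong limits of pulse sequences of area $\|u\|_{L^1}$, by Trotter's formula.
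\end{proof}

Pulse sequences are unitary and can be composed and inverted. Hence $\C$ is symmetric, lower semicontinuous, and satisfies the triangle inequality. It is unchanged when a diagonal unitary acts on either argument.

Let $\K$ be the set of bounded skew-adjoint operators $X$ such that $\C(\psi,e^{sX}\psi)\le|s|$ for all $\psi$ and $s$. It contains $B$. It is stable under change of sign, conjugation by diagonal unitaries, and strong limits of bounded sequences. By Trotter's formula it is convex, and stable under addition of bounded diagonal skew-adjoint operators. If finitely many diagonal projections $\Pi_i$ sum to the identity, averaging $DBD$ over $D=\sum_i\pm\Pi_i$ gives
\begin{equation}\label{eq:zeno}
\sum_i\Pi_iB\Pi_i\in\K .
\end{equation}
In other words, groups of levels can be decoupled at no extra cost, as in the quantum Zeno dynamics of \citet{FP}.

\begin{remark}
The pulse used for $e^{tA+sB}$ has $\int|u|^r=|s|^rt^{1-r}$. Hence $\mathcal C_r(\psi,\psi')=0$ for $0<r<1$ whenever $\C(\psi,\psi')<\infty$. Under (i), this answers the closing question of \citet{BCC} on exponents below one.
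\end{remark}

\subsection{Steering the populations}

The three lemmas of this section lose constant factors. They will be applied only to transitions whose cost is negligible. They adapt ideas from quantum query complexity: the convex description of algorithms by \citet{BSS}, the tightness of the adversary bound \citep{Rei} and its proof with a catalyst \citep{BY}, and exact amplitude amplification \citep{BHMT}.

For $v\in\Hs$ define $J(v)\in\ell^1$ by $J(v)_j=2\Im\big(\bar v_j(Wv)_j\big)$. This is the velocity of the populations $|v_j|^2$ under $\dot v=Bv$. For every bounded real sequence $f$, seen as a diagonal operator,
\begin{equation}\label{eq:J}
\sum_jf_jJ(v)_j=\langle v,\ii[W,f]v\rangle,\qquad J(\bar v)=-J(v).
\end{equation}
For a nonnegative $p\in\ell^1$ we write $\sqrt p=\sum_j\sqrt{p_j}\,\phi_j$.

\begin{lem}\label{lem:flux}
Let $p_j:[0,T]\to[0,\infty)$, $j\ge1$, be absolutely continuous, with $\sum_jp_j$ finite and constant. Suppose that for almost every $t$ there are finitely many vectors $v^a\in\Hs$ such that
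\[
\dot p_j(t)=\sum_aJ(v^a)_j,\qquad \sum_a|v^a_j|^2\le p_j(t)\qquad\text{for all }j.
\]
Then $\C(\sqrt{p(0)},\sqrt{p(T)})\le3T$.
\end{lem}

\begin{proof}
Let $y=\sqrt p$. We have $|\dot p_j|\le2y_j\beta_j$, where $\beta_j^2=\sum_a|(Wv^a)_j|^2$ and $\sum_j\beta_j^2\le\|W\|_\infty^2\sum_jp_j=:c^2$. Hence $y$ is $c$-Lipschitz with values in $\Hs$, and differentiable almost everywhere.

Fix $t\in(0,T)$ where $y$ is differentiable and the hypothesis holds. Let $n_j=(v_j^a)_a/y_j$ if $y_j>0$, and $n_j=0$ otherwise. Then $|n_j|\le1$, and $\dot y_j=0$ if $y_j=0$. Therefore
\[
\dot y_j=\sum_kX_{jk}y_k,\qquad X_{jk}=g_{jk}\langle\phi_j,B\phi_k\rangle,\qquad g_{jk}=\tfrac12\big(\langle n_j,n_k\rangle-\langle\bar n_j,\bar n_k\rangle\big).
\]
By Schur's product theorem, $X$ is a bounded skew-adjoint operator. We claim that $X/3\in\K$.

Let $Z$ be a Hermitian $n\times n$ matrix with zero diagonal. Put $Z(z)=\sum Z_{jk}\bar z_jz_k$, and let $s$ be the maximum of $|Z(z)|$ on the torus $|z_j|=1$. As $Z(z)$ is real affine in each $z_j$, the same bound holds on the unit polydisc. The identity
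\[
\Re\sum Z_{jk}\bar z_jz'_k=Z\big(\tfrac{z+z'}2\big)-Z\big(\tfrac{z-z'}2\big)
\]
then gives $|\sum Z_{jk}\bar z_jz'_k|\le2s$ on the polydisc. The complex Grothendieck inequality states that replacing these scalars by vectors in the unit ball of a Hilbert space multiplies such a bound by at most a constant, which is less than $1.41$ \citep{Haa}. Thus $|\sum Z_{jk}g_{jk}|\le3s$. By separation, $\frac13(g_{jk})_{j,k\le n}$ is a convex combination of the off-diagonal parts of matrices $\pm(\bar z_jz_k)$ with $|z_j|=1$.

Let $P_n$ be the projection on the first $n$ levels. Apply \eqref{eq:zeno} to $P_n$, the single levels $n+1,\dots,n'$, and the remaining levels. Letting $n'\to\infty$ and removing a diagonal operator, we get $P_nBP_n\in\K$. The stability properties of $\K$ give $P_nXP_n/3\in\K$, and the claim follows as $n\to\infty$.

Finally, let $e(t)$ be the distance from $y(t)$ to the closed set $R_t=\{\psi:\C(y(0),\psi)\le3t\}$. These sets increase, so $e(t)-ct$ is non-increasing. For almost every $t$ we have $e^{sX}R_t\subset R_{t+s}$ and $y(t+s)=e^{sX}y(t)+o(s)$, so that $e'(t)\le0$. The increment of a non-increasing function is at most the integral of its derivative. Hence $e(T)\le e(0)=0$.
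\end{proof}

\begin{lem}\label{lem:coupling}
Let $\psi,\psi'\in\Hs_E$ be unit vectors and let $(\theta_{jk})$ be a coupling of $(|\psi_j|^2)$ and $(|\psi'_k|^2)$. Then
\[
\C(\psi,\psi')\le3\max_{\theta_{jk}>0}\C(\phi_j,\phi_k).
\]
\end{lem}

\begin{proof}
Let $T$ exceed the maximum. For each pair $a=(j,k)$ with $\theta_a>0$, choose a pulse sequence of area at most $T$ that sends $\phi_j$ within $\eps$ of $\phi_k$. Parametrize its trajectory $\psi^a(t)$ by area, and keep it constant afterwards, up to time $T$. The populations $p_l=\sum_a\theta_a|\psi^a_l|^2$ satisfy the hypothesis of Lemma~\ref{lem:flux}, with $v^a$ equal to $\sqrt{\theta_a}\psi^a$, to its conjugate, or to $0$. Moreover $p_l(0)=|\psi_l|^2$, and $\sqrt{p(T)}$ is within $\eps$ of $\sum_l|\psi'_l|\phi_l$. Let $\eps\to0$ and use lower semicontinuity.
\end{proof}

The next lemma says that an expensive transition is always detected by an almost conserved function of $H$. The quantity that appears in its proof is the distance of \citet{Con}.

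\begin{lem}\label{lem:dual}
If $\rho>0$ and $\C(\phi_j,\phi_k)>300\rho$, there is a real diagonal operator $F$ with
\[
\|F\|\le1,\qquad F\phi_j=0,\qquad F\phi_k=\phi_k,\qquad\|[F,W]\|\le2/\rho .
\]
\end{lem}

\begin{proof}
It suffices to find a bounded real sequence $f$ with $|f_k-f_j|>\rho\|[f,W]\|$. Indeed, we may then normalize $f_j=0$, $f_k=\pi/2$ and take $F=\sin f$, because $\|[e^{\pm\ii f},W]\|\le\|[f,W]\|$.

Suppose that there is no such $f$. By \eqref{eq:J}, the convex set of finite sums $\sum_aJ(v^a)$ with $\sum_a\|v^a\|^2\le\rho$ has support function $f\mapsto\rho\|[f,W]\|$. By the Hahn--Banach theorem its closure in $\ell^1$ contains $\mathbf e_k-\mathbf e_j$, where $(\mathbf e_l)$ is the standard basis. Choose such a sum equal to $\mathbf e_k-\mathbf e_j+r$, with $\|r\|_1\le1/32$. Note that $\sum_lr_l=0$. Put
\[
T=32\rho,\qquad c_l=|r_l|+\frac1T\sum_a|v^a_l|^2,\qquad p(t)=\mathbf e_j+c+\frac tT(\mathbf e_k-\mathbf e_j+r).
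\]
Lemma~\ref{lem:flux} applies with the vectors $v^a/\sqrt T$. The sequences $c$ and $c+r$ are nonnegative, with sum at most $1/16$. So $\sqrt{p(0)}$ and $\sqrt{p(T)}$ are within $1/4$ of $\phi_j$ and $\phi_k$. Consequently some pulse sequence $U$ of area at most $100\rho$ satisfies $\|U\phi_j-\phi_k\|<1$.

Write $U\phi_j=b\phi_k+\phi^\perp$ with $\phi^\perp\perp\phi_k$. Then $|b|>1/2$, so we can choose $\alpha$ such that $z=1+|b|^2(e^{\ii\alpha}-1)$ has real part $1/2$. This gives $|1-1/z|=1$. Let $D$ multiply $\phi_k$ by $e^{\ii\alpha}$ and let $D'$ multiply $\phi_j$ by $1-1/z$, each fixing the other basis vectors. Since $\langle U\phi_j,DU\phi_j\rangle=z$,
\[
UD'U^{-1}DU\phi_j=DU\phi_j-U\phi_j\in\mathbf C\phi_k .
\]
Hence $\C(\phi_j,\phi_k)\le300\rho$, a contradiction.
\end{proof}

\section{PROOF OF THEOREM~\ref{thm:main}}\label{sec:proof}

We use a small parameter $h$, equal to $E^{-1/2}$ in the theorem. Let $\Pi(I)$ be the spectral projection of $h\sqrt H$ on a set $I$, and let $\nu^h_\psi=\sum_k|\psi_k|^2\delta_{h\mu_k}$.

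\subsection{Lower bound for the cost}

\begin{prop}\label{prop:cone}
Let $\delta,\eps>0$. For $h$ small enough, every $r\in[0,1]$ and every pulse sequence $U$ of area $\ell$ with $\Gamma h\ell\le1$ satisfy
\[
\big\|\Pi\big((r+\Gamma h\ell+\delta,\infty)\big)\,U\,\Pi([0,r])\big\|\le\eps .
\]
\end{prop}

\begin{proof}
Fix an integer $n\ge1$. We have $[H^n,W]=-2n\nabla W\cdot\nabla H^{n-1}+R$, where $R$ is a differential operator of order at most $2n-2$. For a smooth unit vector $\psi$, put $Y=\|H^n\psi\|^{1/(2n)}$. Elliptic regularity and Jensen's inequality give
\[
\|[H^n,W]\psi\|\le2n\Gamma\|H^{n-1/2}\psi\|+C_n\|H^{n-1}\psi\|\le2n\Gamma Y^{2n-1}+C_nY^{2n-2}.
\]
Along $\dot\psi=\pm B\psi$, the derivative of $\|H^n\psi\|$ is at most $\|[H^n,W]\psi\|$. So $\dot Y\le\Gamma+C_n/Y$. Diagonal unitaries preserve $Y$. Hence
\[
Y(U\psi)\le\max\{Y(\psi),h^{-1/2}\}+(\Gamma+C_n\sqrt h)\ell .
\]
If $\psi=\Pi([0,r])\psi$ and $h$ is small, this gives $hY(U\psi)\le r+\Gamma h\ell+\delta/2$. By Chebyshev's inequality, the norm in the statement is at most $\big(\frac{2+\delta/2}{2+\delta}\big)^{2n}$. Choose $n$ large.
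\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
We may assume $\Gamma h\,\C(\psi,\psi')<1$. Choose a pulse sequence $U$ with $\|U\psi-\psi'\|<\eps$ whose area satisfies $\Gamma h\ell\le\min\{1,\Gamma h\,\C(\psi,\psi')+\delta\}$, and put $\rho=\Gamma h\ell+\delta$. Taking adjoints in Proposition~\ref{prop:cone},
\[
\|\Pi([0,r])\psi\|\le\|\Pi([0,r+\rho])\psi'\|+2\eps\qquad(0\le r\le1).
\]
Let $Q,Q'$ be the quantile functions of $\nu^h_\psi,\nu^h_{\psi'}$, extended by $1$ on $[1,\infty)$. We obtain $Q'(t)\le Q(t+4\eps)+\rho$, and likewise with $Q$ and $Q'$ exchanged. The increment $Q(t+4\eps)-Q(t)$ lies in $[0,1]$ and has integral at most $4\eps$ over $(0,1)$, and the same holds for $Q'$. Thus
\[
\Wa_q(\nu^h_\psi,\nu^h_{\psi'})\le\Gamma h\,\C(\psi,\psi')+2\delta+2(4\eps)^{1/q}.
\]
As $\delta$ and $\eps$ are arbitrary, this is the required bound.
\end{proof}

The last assertion of Corollary~\ref{cor:eig} also follows from Proposition~\ref{prop:cone}. Take $h=1/\mu_k$, $r=h\mu_j$ and $\delta/2$ in place of $\delta$, and approximate $\Upsilon^u$ by pulse sequences.

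\subsection{Transitions inside an energy shell}

We need the following standard facts of semiclassical analysis \citep[Chapters 4, 5, 14, 15]{Zw}. There is a quantization $\Op$ of the symbols in $\mathbf C+C_c^\infty(T^*\Omega)$, with $\Op(1)=I$, which agrees in charts with the Weyl quantization up to $O(h)$.
\begin{enumerate}
\item[(S1)] $\Op(a)=O(1)$ and $\Op(a)\Op(b)=\Op(ab)+O(h)$. For symbols that are constant outside a fixed compact set, the bounds are linear in a fixed $C^n$ norm of each symbol.
\item[(S2)] If $\chi\in C_c^\infty(\R)$, then $\chi(h^2H)=\Op(\chi(|\xi|^2))+O(h)$. If $a,S\in C^\infty(\Omega)$, $S$ is real, and $\chi=1$ near the values of $|\dd S|^2$ on $\operatorname{supp}a$, then $(1-\chi(h^2H))(ae^{\ii S/h})=O(h^\infty)$. This is uniform for smooth compact families of phases.
\item[(S3)] Let $\Phi_t$ be the Hamiltonian flow of $|\xi|^2/2$, which is the geodesic flow. Then $e^{\ii thH/2}\Op(a)e^{-\ii thH/2}=\Op(a\circ\Phi_t)+O(h)$ for fixed $t$.
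\item[(S4)] A sequence of unit vectors $v_h$ \emph{has measure} $\mathfrak m$ if $\langle v_h,\Op(a)v_h\rangle\to\int a\,\dd\mathfrak m$ for all $a\in C_c^\infty$. Every Dirac mass arises in this way. Eigenfunctions $\phi_k$ with $h\mu_k\to1$ have, along a subsequence, a measure that is a probability on $S^*\Omega$.
\end{enumerate}

The operators in the next statement are not assumed to be pseudodifferential. The Gaussian averaging that gives them a classical limit is that of \citet{Wer}.

\begin{prop}\label{prop:rigid}
Let $h$ tend to zero along a sequence. Let $F_h$ be real diagonal operators with $\|F_h\|\le1$ and $\|[F_h,W]\|=O(h)$. If $j=j(h)$ and $k=k(h)$ satisfy $h\mu_j\to1$ and $h\mu_k\to1$, then
\[
\langle\phi_j,F_h\phi_j\rangle-\langle\phi_k,F_h\phi_k\rangle\to0 .
\]
\end{prop}

\begin{proof}
It suffices to show that every subsequence has a further subsequence along which this holds.

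\emph{Step 1: commutators.} View $W$ as a function on $T^*\Omega$. By (iii), for some $c>0$ the map
\[
\Theta=(|\xi|^2,W\circ\Phi_{t_1},\dots,W\circ\Phi_{t_N})
\]
is an embedding of $\mathcal N=\{1-c<|\xi|^2<1+c\}$. We claim that
\begin{equation}\label{eq:comm}
[F_h,\Op(a)]=O(h)\qquad\text{for every }a\in C_c^\infty(\mathcal N).
\end{equation}
Take a real $\chi\in C_c^\infty(\R)$ equal to $1$ on $[1-c,1+c]$, and set
\[
A_0=h^2H\chi(h^2H),\qquad A_i=e^{\ii t_ihH/2}\chi(h^2H)W\chi(h^2H)e^{-\ii t_ihH/2}.
\]
These operators are self-adjoint. Since $F_h$ commutes with $H$, we have $[F_h,A_i]=O(h)$, and hence $[F_h,e^{\ii sA_i}]=O(h|s|)$. By (S1)--(S3), $A_i=\Op(a_i)+O(h)$, with real $a_i\in C_c^\infty$ such that $(a_0,\dots,a_N)=\Theta$ on $\mathcal N$. Differentiating $e^{-\ii sA_i}\Op(e^{\ii sa_i})$ in $s$ and using (S1) gives
\[
e^{\ii sA_i}=\Op(e^{\ii sa_i})+O\big(h(1+|s|)^C\big).
\]
Since $\Theta$ is an embedding, $a=\chi_1(|\xi|^2)\,g(a_0,\dots,a_N)$ for some $g\in C_c^\infty(\R^{N+1})$ and $\chi_1\in C_c^\infty((1-c,1+c))$. Fourier inversion yields
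\[
\Op(a)=\chi_1(h^2H)\int\hat g(s)\,e^{\ii s_0A_0}\cdots e^{\ii s_NA_N}\frac{\dd s}{(2\pi)^{N+1}}+O(h).
\]
As $\hat g$ decays rapidly, \eqref{eq:comm} follows.

\emph{Step 2: a classical limit.} Call a sequence of unit vectors \emph{admissible} if it has a measure $\mathfrak m$ that is a probability on $S^*\Omega$. We show that, after passing to a subsequence, there is a Lipschitz function $f$ on $S^*\Omega$ such that
\begin{equation}\label{eq:limit}
\langle v_h,F_hv_h\rangle\to\int f\,\dd\mathfrak m
\end{equation}
for all admissible sequences, including those indexed by a further subsequence.

Choose finitely many real $b_\alpha\in C_c^\infty(\mathcal N)$, each supported over a chart, with $\sum b_\alpha^2=1$ on $S^*\Omega$. Let $P_\alpha=\Op(b_\alpha)+O(h)$ be the Weyl quantization of $b_\alpha$ in its chart, multiplied on both sides by a spatial cutoff. Put $G_\alpha=P_\alpha F_hP_\alpha$. By \eqref{eq:comm}, $\sum G_\alpha=F_h\Op(\sum b_\alpha^2)+O(h)$. Hence $\sum G_\alpha v_h=F_hv_h+o(1)$ for admissible sequences.

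Fix $\alpha$ and regard $G=G_\alpha$ as an operator on $L^2(\R^d)$, by the unitary identification given by the chart. Let $Z$ be one of the operators $x_l$ or $-\ii h\partial_l$. Choose $a\in C_c^\infty(\mathcal N)$ equal to the symbol of $Z$ near $\operatorname{supp}b_\alpha$. Then $ZP_\alpha=\Op(a)P_\alpha+O(h)$ and $P_\alpha Z=P_\alpha\Op(a)+O(h)$. By (S1) and \eqref{eq:comm},
\[
[Z,G]=[\Op(a),P_\alpha F_hP_\alpha]+O(h)=O(h).
\]
The operators $Z/h$ generate the phase space translations $T_z$, $z\in\R^{2d}$. Therefore
\begin{equation}\label{eq:lip}
\|T_zGT_z^*-G\|\le C|z|,
\end{equation}
with $C$ independent of $h$.

Let $e_0=(\pi h)^{-d/4}e^{-|x|^2/(2h)}$, $e_z=T_ze_0$ and $f_{\alpha,h}(z)=\langle e_z,Ge_z\rangle$. These functions are uniformly bounded, and uniformly Lipschitz by \eqref{eq:lip}. Along a subsequence they converge locally uniformly to a Lipschitz function $f_\alpha$. We have the identity
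\[
\int f_{\alpha,h}(z)\,\langle e_z,\cdot\rangle e_z\,\frac{\dd z}{(2\pi h)^d}=\int T_zGT_z^*\,e^{-|z|^2/(2h)}\frac{\dd z}{(2\pi h)^d},
\]
since the Weyl symbol of each side is that of $G$ convolved with the centered Gaussian of covariance $hI$. By \eqref{eq:lip}, the right side is $G+O(\sqrt h)$.

Let $\kappa_\alpha$ be a real cutoff in the chart with $G=\kappa_\alpha G\kappa_\alpha$. For an admissible sequence, the Husimi measures $(2\pi h)^{-d}|\langle e_z,\kappa_\alpha v_h\rangle|^2\dd z$ converge vaguely to $\kappa_\alpha^2\mathfrak m$ \citep{LP}. Their total masses also converge to that of $\kappa_\alpha^2\mathfrak m$, since $\mathfrak m$ is a probability. Hence $\langle v_h,G_\alpha v_h\rangle\to\int\kappa_\alpha^2f_\alpha\,\dd\mathfrak m$. This proves \eqref{eq:limit} with $f=\sum\kappa_\alpha^2f_\alpha$.

\emph{Step 3: invariance.} Let $v_h$ have measure $\delta_{(x,\xi)}$, with $(x,\xi)\in S^*\Omega$. Then $e^{-\ii thH/2}v_h$ and $\bar v_h$ have measures $\delta_{\Phi_t(x,\xi)}$ and $\delta_{(x,-\xi)}$. All three vectors give $F_h$ the same expectation. By \eqref{eq:limit} and (ii), $f$ is constant. Applying \eqref{eq:limit} to $\phi_j$ and $\phi_k$, by (S4), ends the proof.
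\end{proof}

\begin{prop}\label{prop:cheap}
For every $\delta>0$ there is $\eta(\delta)>0$ with the following property for all sufficiently small $h$. If $\psi,\psi'$ are unit vectors, $\nu^h_\psi$ and $\nu^h_{\psi'}$ are supported in $[0,3]$, and $\Wa_\infty(\nu^h_\psi,\nu^h_{\psi'})\le\eta(\delta)$, then $h\,\C(\psi,\psi')\le\delta$.
\end{prop}

\begin{proof}
For every $\alpha>0$ there are $\beta\in(0,1/2)$ and $k_0$ such that
\begin{equation}\label{eq:shell}
k\ge k_0,\quad|\mu_j-\mu_k|\le\beta\mu_k\quad\Longrightarrow\quad\C(\phi_j,\phi_k)\le\alpha\mu_k .
\end{equation}
Otherwise there would be pairs with $k\to\infty$, $\mu_j/\mu_k\to1$ and cost larger than $\alpha\mu_k$. With $h=1/\mu_k$, the operators given by Lemma~\ref{lem:dual} would contradict Proposition~\ref{prop:rigid}.

By Weyl's law for the eigenvalues, $\mu_{k+1}/\mu_k\to1$. So all sufficiently high levels are at finite cost from one another. Let $\mathcal S$ be the finite dimensional span of the levels at infinite cost from them. If $w_{jk}\ne0$, then $\C(\phi_j,\phi_k)<\infty$, because the operator in Lemma~\ref{lem:dual} has $\|[F,W]\|\ge|w_{jk}|$. Hence $\mathcal S$ is invariant under $W$. If $\mathcal S\neq0$, it contains an eigenvector of $W$, which vanishes on an open set since $W$ is not constant. Applying a polynomial in $H$, we find an eigenfunction of $H$ that vanishes there. This contradicts unique continuation, so all the costs $\C(\phi_j,\phi_k)$ are finite.

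Take $\alpha=1$ in \eqref{eq:shell}. For large $k$ there is $j$ with $(1-\beta)\mu_k\le\mu_j\le(1-\beta/2)\mu_k$. Iterating and summing a geometric series gives $\C(\phi_1,\phi_k)\le C_0\mu_k$ for all $k$.

Now let $r_0=\delta/(9C_0)$, take the $\beta$ corresponding to $\alpha=\delta/9$, and put $\eta=\beta r_0$. Suppose that $h\mu_k\le3$ and $h|\mu_j-\mu_k|\le\eta$. If $h\mu_k\le r_0$, passing through $\phi_1$ gives $h\,\C(\phi_j,\phi_k)\le\delta/3$. If $h\mu_k>r_0$, then \eqref{eq:shell} gives the same bound for small $h$. Lemma~\ref{lem:coupling} completes the proof.
\end{proof}

\subsection{Upper bound for the cost}

A single pulse accelerates a well placed wave packet at the rate $\Gamma$. However, it leaves a small tail at the wrong momenta. The definition of $\C$ tolerates no fixed error, and Lemma~\ref{lem:coupling} charges as much for a small tail as for the whole state. We avoid tails by using a train of packets, separated by moving walls of the form \eqref{eq:zeno}. The front half of the train is prescribed at the initial time, and the rear half at the final time. The errors of both halves then fall inside the train.

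Fix $\delta>0$ and unit vectors $\psi,\psi'\in\Hs_E$, and let $w=\Wa_\infty(\nu^h_\psi,\nu^h_{\psi'})$.

\medskip\noindent\emph{Step 1: disjoint paths.}
Choose an integer $K$ with $3/K\le\min\{\delta,\eta(\delta)\}$, and put $\kappa=1/(2K^2)$. Round the quantile functions of $\nu^h_\psi$ and $\nu^h_{\psi'}$ up to multiples of $1/K$. The resulting pair of non-decreasing functions takes at most $2K$ values. List them in increasing order as $(\tilde x_a,\tilde y_a)$, $a=1,2,\dots$, and let $\theta_a$ be the measure of the set where the $a$-th value is taken. Put $x_a=\tilde x_a+a\kappa$ and $y_a=\tilde y_a+a\kappa$. Then
\begin{equation}\label{eq:round}
\Wa_\infty\Big(\nu^h_\psi,\sum_a\theta_a\delta_{x_a}\Big)\le\frac2K,\qquad
\Wa_\infty\Big(\nu^h_{\psi'},\sum_a\theta_a\delta_{y_a}\Big)\le\frac2K .
\end{equation}
Define $T$ by
\begin{equation}\label{eq:T}
\Gamma T=\max_a|y_a-x_a|+\frac1K\le w+\delta,
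\end{equation}
and let $v_a=(y_a-x_a)/T$ and $r_a(t)=x_a+tv_a$. Then $|v_a|\le\Gamma$. For $0\le t\le T$, the points $r_a(t)$ lie in $[\kappa,2]$ and are at least $\kappa$ apart.

For a given $\delta$ there are only finitely many possible lists $(x_a,y_a)_a$. All constants below depend only on $\delta$ and the list, and not on the weights $\theta_a$. The estimates are therefore uniform in $\psi$ and $\psi'$.

\medskip\noindent\emph{Step 2: moving walls.}
Choose an integer $M$ with $10\Gamma T/M<\kappa/2$. Then choose an integer $m$ so large that
\[
\tau=\frac T{Mm},\qquad\sigma=4\Gamma\tau\qquad\text{satisfy}\qquad2\sigma\le\eta(\delta/M).
\]
Let $s_a=1$ if $v_a\ge0$, and $s_a=-1$ otherwise. For $0\le n\le Mm$ and $1\le i\le2m$, define the cells
\[
I^n_{a,i}=r_a(n\tau)+s_a\sigma\big[i-\tfrac12,i+\tfrac12\big),\qquad\Hs^n_{a,i}=\Pi(I^n_{a,i})\Hs .
\]
The cell $I^n_{a,i}$ lies within $(2m+\frac12)\sigma<\kappa/2$ of $r_a(n\tau)$. So, for each $n$, the cells are pairwise disjoint and contained in $(0,3)$. From $n$ to $n+1$ they advance by at most $\sigma/4$ in the direction of increasing $i$. Hence
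\begin{equation}\label{eq:incl}
\Hs^n_{a,i}\subset\Hs^{n+1}_{a,i-1}\oplus\Hs^{n+1}_{a,i}\quad(i>1),\qquad
\Hs^{n+1}_{a,i}\subset\Hs^n_{a,i}\oplus\Hs^n_{a,i+1}\quad(i<2m).
\end{equation}
Let $B_n\in\K$ be the operator \eqref{eq:zeno} for the projections $\Pi(I^n_{a,i})$ and the projection on all remaining levels. The unitary $U_n=e^{\tau B_n/h}$ preserves each $\Hs^n_{a,i}$ exactly, and $h\,\C(\zeta,U_n\zeta)\le\tau$ for every $\zeta$.

\medskip\noindent\emph{Step 3: wave packets.}
Since $\Omega$ is connected and $W$ has a critical point, $|\nabla W|$ takes every value in $[0,\Gamma]$. Choose $o_a\in\Omega$ and a unit covector $\omega_a$ at $o_a$ with $\dd W(o_a)=-v_a\omega_a$. Choose a smooth real $S_a$ with $\dd S_a(o_a)=\omega_a$, and set
\[
g_{a,i}(t)=\chi_a\exp\Big(\frac\ii h\big[(x_a+s_ai\sigma)S_a-tW\big]\Big),\qquad\text{so that}\quad h\,\dot g_{a,i}=Bg_{a,i}.
\]
Here $\chi_a$ is smooth, independent of $h$, and of norm one in $\Hs$. At $o_a$, the differential of the phase in brackets has length $r_a(t)+s_ai\sigma$. We support $\chi_a$ so close to $o_a$ that, on its support, this length stays within $\sigma/8$ of that value, for all $i$ and all $t\in[0,T]$.

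For $t\in[0,T]$ with $|t-n\tau|\le\tau$, the length is then within $3\sigma/8$ of the center of $I^n_{a,i}$. By (S2), both $g_{a,i}(t)$ and $Wg_{a,i}(t)$ belong to $\Hs^n_{a,i}$ up to $O(h^2)$. Thus $(B-B_n)g_{a,i}(t)=O(h^2)$. Put $g^n_{a,i}=\Pi(I^n_{a,i})g_{a,i}(n\tau)$. Duhamel's formula gives
\begin{equation}\label{eq:packet}
\|g^n_{a,i}\|=1+O(h),\qquad U_ng^n_{a,i}=g^{n+1}_{a,i}+O(h).
\end{equation}

\medskip\noindent\emph{Step 4: trains without tails.}
We divide the $Mm$ steps into $M$ stages. For $0\le l<M$, let $n=lm$, $n'=n+m$ and $U^{(l)}=U_{n'-1}\cdots U_n$. Applying \eqref{eq:incl} $m$ times,
\[
U^{(l)}\Hs^n_{a,i}\subset\bigoplus_{i'=i-m}^i\Hs^{n'}_{a,i'}\quad(i>m),\qquad
(U^{(l)})^{-1}\Hs^{n'}_{a,i}\subset\bigoplus_{i'=i}^{i+m}\Hs^n_{a,i'}\quad(i\le m).
\]
All the indices $i'$ here lie in $\{1,\dots,2m\}$. Define
\[
\zeta^l_a=\sum_{i>m}g^n_{a,i}+(U^{(l)})^{-1}\sum_{i\le m}g^{n'}_{a,i}.
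\]
With no error term, we have
\begin{equation}\label{eq:exact}
\zeta^l_a\in\bigoplus_{i=1}^{2m}\Hs^n_{a,i},\qquad U^{(l)}\zeta^l_a\in\bigoplus_{i=1}^{2m}\Hs^{n'}_{a,i}.
\end{equation}
Moreover, by \eqref{eq:packet}, $\zeta^l_a=\sum_ig^n_{a,i}+O(h)$ and $U^{(l)}\zeta^l_a=\sum_ig^{n'}_{a,i}+O(h)$.

It follows that, after normalization, the rescaled momentum distributions of $U^{(l)}\zeta^l_a$ and $\zeta^{l+1}_a$ are carried by the same $2m$ consecutive cells. Each gives every cell the mass $1/(2m)+O(h)$. For small $h$, their quantiles of the same order lie in equal or adjacent cells. Their $\Wa_\infty$ distance is thus at most $2\sigma$.

\medskip\noindent\emph{Step 5: total cost.}
Let $\zeta^l=\sum_a\sqrt{\theta_a}\,\zeta^l_a/\|\zeta^l_a\|$. By \eqref{eq:exact} the summands occupy disjoint sets of levels, and so do their images under $U^{(l)}$. Hence $\zeta^l$ is a unit vector, and the distributions of $\zeta^l$ and $U^{(l)}\zeta^l$ are mixtures, with weights $\theta_a$, of those in Step 4. By Proposition~\ref{prop:cheap} and the choice of $\sigma$,
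\[
h\,\C(U^{(l)}\zeta^l,\zeta^{l+1})\le\delta/M\qquad(0\le l<M-1).
\]
By \eqref{eq:round}, the distributions of $\psi$ and $\zeta^0$ are within $2/K+\kappa/2\le\eta(\delta)$ in $\Wa_\infty$. So $h\,\C(\psi,\zeta^0)\le\delta$, and in the same way $h\,\C(U^{(M-1)}\zeta^{M-1},\psi')\le\delta$. Finally, $h\,\C(\zeta^l,U^{(l)}\zeta^l)\le m\tau$ for each $l$.

The triangle inequality gives $h\,\C(\psi,\psi')\le T+3\delta$. By \eqref{eq:T},
\[
\Gamma h\,\C(\psi,\psi')\le w+(1+3\Gamma)\delta
\]
for all small $h$. Since $\delta$ is arbitrary, Theorem~\ref{thm:main} is proved. Formula \eqref{eq:weyl} is the case $\psi=\phi_j$, $\psi'=\phi_k$, $E=\lambda_k$.\hfill\qed

\section{GENERIC POTENTIALS AND NEGATIVE CURVATURE}\label{sec:ex}

\subsection{Genericity of the assumptions}

The arguments below follow \citet{Tey} and \citet{MS} for (i), and \citet{Aey} and \citet{Tak} for (iii). We include them because our setting is slightly different. For the analogue of (i) under variation of the metric, see \citet{FHL}.

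\begin{prop}\label{prop:gen}
On every closed connected Riemannian manifold, condition (i) holds for a residual set of $V$ in $C^\infty(\Omega,\R)$, and condition (iii) holds for a residual set of $W$.
\end{prop}

\begin{proof}
\emph{Condition (i).} Fix a nonzero $(q_1,\dots,q_n)\in\mathbf Z^n$. By Baire's theorem, it suffices to show that the continuous function $\Lambda(V)=\sum q_l\lambda_l(V)$ vanishes on no nonempty open set.

First, $\Lambda(V_1)\ne0$ for some $V_1$. Indeed, let $V_*\ge0$ have exactly $n$ zeros, and equal $c_l^2$ times the squared distance to the $l$-th zero near that point. Choose $0<c_1<\dots<c_n<(1+2/d)c_1$ with $\sum q_lc_l\ne0$. The harmonic approximation \citep{HS} gives $\lambda_l(t^2V_*)/t\to d\,c_l$ for $l\le n$ as $t\to\infty$.

Suppose that $\Lambda=0$ near $V_0$. If $\phi,\phi'$ are real orthonormal eigenfunctions with the same eigenvalue, then $\phi^2-\phi'^2$ and $\phi\phi'$ are linearly independent. This follows from unique continuation, since a nontrivial combination of them is a product of two nonzero eigenfunctions. Consider such pairs with eigenvalue at most $\lambda_n(V)$. For $V$ in the segment $[V_0,V_1]$ they form a compact set. So there are a finite dimensional space $\mathcal E\ni V_0,V_1$ of potentials and a convex open neighborhood $\mathcal O\subset\mathcal E$ of the segment such that, for every $V\in\mathcal O$ and every such pair, these two functions define independent linear forms on $\mathcal E$.

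Near a point of $\mathcal O$ where one of $\lambda_1,\dots,\lambda_n$ has multiplicity $r\ge2$, the corresponding cluster is the spectrum of an analytic real symmetric $r\times r$ matrix. Its differential at that point is $\dot V\mapsto(\int\dot V\phi_a\phi_b)_{a,b}$, in an orthonormal basis of the eigenspace. The multiplicity can therefore remain $r$ only inside a submanifold of codimension two. Hence the closed set $\Sigma\subset\mathcal O$ where one of $\lambda_1,\dots,\lambda_n$ is multiple is covered by countably many such submanifolds. Its complement is connected and dense, and $\Lambda$ is analytic there. So $\Lambda=0$ on $\mathcal O$, which contradicts $\Lambda(V_1)\ne0$.

\emph{Condition (iii).} Let $\mathcal Y$ be the disjoint union of the set of pairs $z\ne z'$ in $S^*\Omega$ and the set of nonzero tangent vectors to $S^*\Omega$. It is a manifold of dimension $4d-2$. For $y\in\mathcal Y$, let $\ell_{y,t}(W)$ be $W(\gamma_z(t))-W(\gamma_{z'}(t))$ in the first case. In the second case let it be $\dd W(Y(t))$, where $Y\not\equiv0$ is the Jacobi field determined by $y$.

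On a suitable short time interval, the two geodesic arcs are embedded and disjoint, or respectively the arc is embedded and $Y$ does not vanish. Any $4d-1$ times $t_i$ in this interval give independent forms $\ell_{y,t_i}$. They map some subspace $\mathcal E\subset C^\infty(\Omega,\R)$ isomorphically onto $\R^{4d-1}$, and this persists for $y'$ near $y$. Given $W$, the unique $e(y')\in\mathcal E$ such that all $\ell_{y',t_i}(W+e(y'))$ vanish depends smoothly on $y'$. Its values form a null set, as $\dim\mathcal Y<\dim\mathcal E$. Thus, for an open dense set of $W$, the numbers $\ell_{y',t_i}(W)$ have no common zero $y'$ in a fixed compact neighborhood of $y$.

Countably many such neighborhoods cover $\mathcal Y$. For a residual set of $W$, every $y$ therefore has a time $t$ with $\ell_{y,t}(W)\ne0$. By compactness, finitely many times give an immersion of $S^*\Omega$, which separates all pairs of distinct nearby points. Finitely many further times separate the remaining compact set of pairs.
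\end{proof}

\subsection{Manifolds of negative curvature}

In negative curvature the geodesic flow is ergodic \citep{Ano}, and so has a dense orbit. Combining Proposition~\ref{prop:gen}, Corollary~\ref{cor:eig} and Weyl's law for the eigenvalues, we can count the levels that are accessible with a given budget.

\begin{cor}
Let $\Omega$ be a closed connected manifold of dimension $d\ge2$ and of negative sectional curvature. For generic smooth $V>0$ and $W$, the conclusions of Theorem~\ref{thm:main} and Corollary~\ref{cor:eig} hold. Moreover, as $R\to\infty$,
\[
\#\{k:\ \C(\phi_1,\phi_k)\le R\}\sim\frac{\mathrm v_d\operatorname{vol}(\Omega)}{(2\pi)^d}\,\big(R\max_\Omega|\nabla W|\big)^d,
\]
where $\mathrm v_d$ is the volume of the Euclidean unit ball.
\end{cor}

\section{CONCLUSION AND PERSPECTIVES}

\subsection{Conclusion}

Under Assumption~\ref{ass}, the $L^1$ cost of a transition between eigenstates is, to leading order, the difference of the square roots of the energies divided by the maximal force. The leading term depends neither on $V$ nor on the shape of the eigenfunctions, and it depends on $W$ through a single number. The proof uses no equidistribution of eigenfunctions, which is why no level has to be excluded.

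\subsection{Future works}

The remainder in \eqref{eq:weyl} comes from a compactness argument, and we obtain no rate for it. We also give no bound on the control time. Resonant spectra, such as that of the free planar molecule, and manifolds with boundary are not covered. Finally, when the geodesic flow has nonconstant first integrals, one expects them to enter the cost alongside the energy. It would be interesting to identify the limiting distance in that case.

\begin{thebibliography}{99}

\bibitem[Aeyels(1981)]{Aey}
Aeyels, D. (1981). Generic observability of differentiable systems. \emph{SIAM J. Control Optim.}, 19, 595--603.

\bibitem[Agrachev and Chambrion(2006)]{AC}
Agrachev, A. and Chambrion, T. (2006). An estimation of the controllability time for single-input systems on compact Lie groups. \emph{ESAIM: COCV}, 12, 409--441.

\bibitem[Anosov(1967)]{Ano}
Anosov, D.V. (1967). Geodesic flows on closed Riemannian manifolds of negative curvature. \emph{Trudy Mat. Inst. Steklov.}, 90.

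\bibitem[Barnum et~al.(2003)]{BSS}
Barnum, H., Saks, M., and Szegedy, M. (2003). Quantum query complexity and semi-definite programming. In \emph{Proc. 18th IEEE Conference on Computational Complexity}, 179--193.

\bibitem[Belovs and Yolcu(2023)]{BY}
Belovs, A. and Yolcu, D. (2023). One-way ticket to Las Vegas and the quantum adversary. arXiv:2301.02003.

\bibitem[Boscain et~al.(2012)]{BCCS}
Boscain, U., Caponigro, M., Chambrion, T., and Sigalotti, M. (2012). A weak spectral condition for the controllability of the bilinear Schr\"odinger equation with application to the control of a rotating planar molecule. \emph{Comm. Math. Phys.}, 311, 423--455.

\bibitem[Boussa\"id et~al.(2013a)]{BCC}
Boussa\"id, N., Caponigro, M., and Chambrion, T. (2013a). Which notion of energy for bilinear quantum systems? arXiv:1302.0815.

\bibitem[Boussa\"id et~al.(2013b)]{weak}
Boussa\"id, N., Caponigro, M., and Chambrion, T. (2013b). Weakly coupled systems in quantum control. \emph{IEEE Trans. Automat. Control}, 58, 2205--2216.

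\bibitem[Brassard et~al.(2002)]{BHMT}
Brassard, G., H{\o}yer, P., Mosca, M., and Tapp, A. (2002). Quantum amplitude amplification and estimation. \emph{Contemp. Math.}, 305, 53--74.

\bibitem[Buffe et~al.(2026)]{BDP}
Buffe, R., Duca, A., and Parada, H. (2026). Saturating spaces for the squared-gradient nonlinearity on compact Riemannian manifolds via Nash embeddings. arXiv:2610.29952.

\bibitem[Chambrion et~al.(2009)]{CMSB}
Chambrion, T., Mason, P., Sigalotti, M., and Boscain, U. (2009). Controllability of the discrete-spectrum Schr\"odinger equation driven by an external field. \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire}, 26, 329--349.

\bibitem[Chambrion and Mendico(2026)]{CM}
Chambrion, T. and Mendico, C. (2026). Minimal control time of large generic quantum systems at critical spectral growth. arXiv:2611.14091.

\bibitem[Connes(1989)]{Con}
Connes, A. (1989). Compact metric spaces, Fredholm modules, and hyperfiniteness. \emph{Ergodic Theory Dynam. Systems}, 9, 207--220.

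\bibitem[Facchi and Pascazio(2002)]{FP}
Facchi, P. and Pascazio, S. (2002). Quantum Zeno subspaces. \emph{Phys. Rev. Lett.}, 89, 080401.

\bibitem[F\"urst et~al.(2026)]{FHL}
F\"urst, O., Hekkelman, E.-M., and Leimbach, M. (2026). Generic properties of the Laplace spectrum and eigenfunctions. arXiv:2610.40859.

\bibitem[Haagerup(1987)]{Haa}
Haagerup, U. (1987). A new upper bound for the complex Grothendieck constant. \emph{Israel J. Math.}, 60, 199--224.

\bibitem[Helffer and Sj\"ostrand(1984)]{HS}
Helffer, B. and Sj\"ostrand, J. (1984). Multiple wells in the semi-classical limit I. \emph{Comm. Partial Differential Equations}, 9, 337--408.

\bibitem[Lions and Paul(1993)]{LP}
Lions, P.-L. and Paul, T. (1993). Sur les mesures de Wigner. \emph{Rev. Mat. Iberoamericana}, 9, 553--618.

\bibitem[Mason and Sigalotti(2010)]{MS}
Mason, P. and Sigalotti, M. (2010). Generic controllability properties for the bilinear Schr\"odinger equation. \emph{Comm. Partial Differential Equations}, 35, 685--706.

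\bibitem[Reichardt(2011)]{Rei}
Reichardt, B.W. (2011). Reflections for quantum query algorithms. In \emph{Proc. 22nd ACM-SIAM Symposium on Discrete Algorithms}, 560--569.

\bibitem[Takens(1981)]{Tak}
Takens, F. (1981). Detecting strange attractors in turbulence. \emph{Lecture Notes in Math.}, 898, 366--381.

\bibitem[Teytel(1999)]{Tey}
Teytel, M. (1999). How rare are multiple eigenvalues? \emph{Comm. Pure Appl. Math.}, 52, 917--934.

\bibitem[Werner(1995)]{Wer}
Werner, R.F. (1995). The classical limit of quantum theory. arXiv:quant-ph/9504016.

\bibitem[Wiedmann and Burgarth(2025)]{WB}
Wiedmann, M. and Burgarth, D. (2025). Quantum speed limits from symmetries in quantum control. arXiv:2506.10069.

\bibitem[Zworski(2012)]{Zw}
Zworski, M. (2012). \emph{Semiclassical Analysis}. Graduate Studies in Mathematics 138, American Mathematical Society.

\end{thebibliography}

\end{document}
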